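# A Short Proof of the Equivalences among Conic Relaxations of Combinatorial Quadratic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The condition that exactly one variable in each of several groups is 1, and the others 0, has several representations by quadratic equalities. Ito, Kim, Kojima, Takeda and Toh compared the resulting semidefinite, doubly nonnegative and completely positive relaxations. We prove their main theorem, in full generality, in two short paragraphs and without lemmas. Every lifted equality representing the condition is an orthogonality relation among the Gram vectors of the matrix variable, and one observation then handles all three liftings of the linear constraints. We also show that the binary and complementarity representations give the same semidefinite relaxation when every group has at most three elements, and that this can fail with four. Short proofs of their results on reducing the order of the matrix variable are included.

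**Key words.** Combinatorial quadratic optimization, semidefinite relaxations, doubly nonnegative relaxations, completely positive relaxations, Gram vectors.

**AMS Classification.** 90C20, 90C22, 90C25, 90C26.

## 1 Introduction

We study quadratic optimization problems (QOPs) of the form

$$
\min\{f_0(x): x\in\mathbb R^n_+,\ f_j(x)=0\ (1\le j\le \ell_0),\ \text{(G)}\}. \tag{1}
$$

Here the $f_j$ are quadratic functions, and (G) is the following condition on given nonempty, possibly overlapping, sets $J_1,\dots,J_m\subset\{1,\dots,n\}$.

**(G)** For each $p$, one of the variables $x_j$ $(j\in J_p)$ equals 1 and the rest equal 0.

Binary quadratic problems and the quadratic assignment problem (QAP) can be written in this form. Condition (G) amounts to the linear equalities $\sum_{j\in J_p}x_j=1$ together with either the 0-1 equalities $x_j^2=x_j$ or the complementarity equalities $x_jx_k=0$ within each $J_p$. Lifting these equalities to a matrix variable gives a semidefinite (SDP), doubly nonnegative (DNN) or completely positive (CPP) relaxation, according to the cone imposed on the matrix.

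Ito, Kim, Kojima, Takeda and Toh [8] considered three liftings of the linear equalities and showed that they give the same feasible regions. By their main theorem [8, Theorem 3.1], complementarity is at least as strong as the 0-1 condition in the SDP relaxation. The two are equivalent in the DNN and CPP relaxations, and also in the SDP relaxation if all $|J_p|=2$.

Parts of this result are known from other work. Burer [3, 4], Lieder [9] and Bomze, Cheng, Dickinson and Lisser [2] compared liftings of linear equalities. For the QAP, the redundancy of the 0-1 equalities goes back to Zhao, Karisch, Rendl and Wolkowicz [14]; see also [7, Lemma 2.7] and [5, Appendix A].

Our purpose is to give a simpler proof. The proof in [8] links the three liftings by a cycle of three implications, each with its own matrix computation. It then compares the 0-1 and complementarity conditions under one lifting and transfers the outcome to the other two. We need neither the cycle nor the transfer. In terms of Gram vectors, each lifting says that one and the same vector is orthogonal to a subspace containing it, and hence is zero.

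Gram vectors have been a standard tool since Lovász [10]. Groups of vectors with a common sum appear in work on two-prover games [6, 13], and in the study of the QAP by Aurora and Mehta [1]. The identity used in the second half of our proof is the one in [8, proof of Lemma 3.2]. Our contribution to the main theorem is the uniform treatment of the three liftings. The original proof is already elementary, so the saving is in steps and computations rather than in the depth of the tools.

Section 2 defines the relaxations. Section 3.1 contains the whole proof of the main theorem, and the remaining sections are supplements. Section 3.2 sharpens the hypothesis $|J_p|=2$. Sections 3.3 and 4 give short proofs of [8, Theorems 3.2, 5.1, 5.2 and 5.4], which concern Burer's reduction [3] of the order of the matrix variable.

## 2 Preliminaries

### 2.1 Notation and symbols

We write $\mathbb S^k$ for the space of real symmetric $k\times k$ matrices, $\bullet$ for its trace inner product, and $\langle\cdot,\cdot\rangle$ for the Euclidean inner product. Inclusions need not be strict. The SDP, DNN and CPP cones are

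$$
\begin{aligned}
\mathbb S^k_+&=\{V^TV: V\in\mathbb R^{d\times k},\ d\ge1\},\\
\mathbb D^k_{\rm NN}&=\{A\in\mathbb S^k_+: A_{ij}\ge0\ \text{for all } i,j\},\\
\mathbb C^k_{\rm PP}&=\{V^TV: V\in\mathbb R_+^{d\times k},\ d\ge1\}.
\end{aligned}
$$

Thus $\mathbb S^k_+\supset\mathbb D^k_{\rm NN}\supset\mathbb C^k_{\rm PP}$. The letter $\mathbb K$ stands for any one of these three types of cone. The columns of $V$ are called *Gram vectors* of $V^TV$.

Let $e_p\in\mathbb R^n$ be the indicator vector of $J_p$. The matrix variable is

$$
Z=\begin{pmatrix}x_0&x^T\\ x&Y\end{pmatrix}\in\mathbb S^{1+n}.
$$

If $Z$ has Gram vectors $v_0,v_1,\dots,v_n$, then $x_0=\langle v_0,v_0\rangle$, $x_j=\langle v_0,v_j\rangle$ and $Y_{jk}=\langle v_j,v_k\rangle$.

### 2.2 The conic relaxations

Following [8], we consider three liftings of the linear equalities, and the liftings of the 0-1 and complementarity equalities. Each is imposed for all $1\le p\le m$.

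**(E1)** $x_0-2e_p^Tx+e_p^TYe_p=0$.

**(E2)** $e_p^Tx=x_0$ and $Ye_p=x$.

**(E3)** $e_p^Tx=x_0$ and $e_p^TYe_p=x_0$.

**(Z)** $x_j=Y_{jj}$ $(j\in J_p)$.

**(C)** $Y_{jk}=0$ $(j,k\in J_p,\ j\ne k)$.

Let $L_{\rm E1},L_{\rm E2},L_{\rm E3},L_{\rm Z},L_{\rm C}$ be the subspaces of $\mathbb S^{1+n}$ that they define. Let $L_0$ be the subspace obtained by lifting the other equalities of (1); for us it may be any subspace. For $L_{\rm a}\in\{L_{\rm E1},L_{\rm E2},L_{\rm E3}\}$ and $L_{\rm b}\in\{L_{\rm Z},L_{\rm C}\}$, the relaxation minimizes the lifted objective $F_0\bullet Z$ over

$$
\operatorname{Feas}(\mathbb K^{1+n},L_{\rm a},L_{\rm b})=\{Z\in\mathbb K^{1+n}\cap L_0\cap L_{\rm a}\cap L_{\rm b}: x_0=1\}.
$$

## 3 Lifted constraints as orthogonality relations

### 3.1 Comparison of the feasible regions

The following is [8, Theorem 3.1], together with the independence of $L_{\rm a}$ that comes from [8, Lemma 3.1].

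**Theorem 3.1.** *The set $\operatorname{Feas}(\mathbb K^{1+n},L_{\rm a},L_{\rm b})$ does not depend on $L_{\rm a}\in\{L_{\rm E1},L_{\rm E2},L_{\rm E3}\}$, and*

$$
\begin{aligned}
\operatorname{Feas}(\mathbb S^{1+n}_+,L_{\rm a},L_{\rm Z})&\supset\operatorname{Feas}(\mathbb S^{1+n}_+,L_{\rm a},L_{\rm C})\\
&\supset\operatorname{Feas}(\mathbb D^{1+n}_{\rm NN},L_{\rm a},L_{\rm Z})=\operatorname{Feas}(\mathbb D^{1+n}_{\rm NN},L_{\rm a},L_{\rm C})\\
&\supset\operatorname{Feas}(\mathbb C^{1+n}_{\rm PP},L_{\rm a},L_{\rm Z})=\operatorname{Feas}(\mathbb C^{1+n}_{\rm PP},L_{\rm a},L_{\rm C}).
\end{aligned}
$$

*The first inclusion is an equality if $|J_p|=2$ for all $p$.*

*Proof.* Let $Z\in\mathbb S^{1+n}_+$ have Gram vectors $v_0,\dots,v_n$, and put $s_p=\sum_{j\in J_p}v_j$. Equality by equality, the three liftings say that $v_0-s_p$ is orthogonal to

$$
\text{(E1)}\ \ v_0-s_p;\qquad\text{(E2)}\ \ v_0,v_1,\dots,v_n;\qquad\text{(E3)}\ \ v_0,\ v_0+s_p .
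$$

In each case $v_0-s_p$ lies in the span of the listed vectors. So each lifting is equivalent to

$$
v_0=s_p\quad(1\le p\le m). \tag{2}
$$

Under (2), for $j\in J_p$, the vector $v_0-v_j$ is the sum of the $v_k$ with $k\in J_p\setminus\{j\}$. Condition (Z) says that $v_j$ is orthogonal to this sum, and (C) says that $v_j$ is orthogonal to each term. Hence (C) implies (Z). The converse holds whenever the inner products $\langle v_j,v_k\rangle$ cannot cancel, as when they are all nonnegative (the DNN and CPP cones) or there is only one of them ($|J_p|=2$). The other two inclusions now follow from those between the cones. ∎

### 3.2 Index sets with three or more elements

The hypothesis $|J_p|=2$ can be weakened as follows.

**Proposition 3.1.**

(i) *The first inclusion of Theorem 3.1 is an equality if $|J_p|\le3$ for all $p$.*

(ii) *It is strict if $n\ge4$, $m=1$, $J_1=\{1,\dots,n\}$ and $L_0=\mathbb S^{1+n}$.*

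*Proof.* (i) As just seen, under (2) Condition (Z) reads $\sum_{k\in J_p\setminus\{j\}}Y_{jk}=0$ $(j\in J_p)$. For a set $J_p$ with at most two elements, its equalities in (C) follow at once. For $J_p=\{i,j,k\}$ we get $Y_{ij}=-Y_{ik}=Y_{jk}=-Y_{ij}$, so all three entries vanish.

(ii) In $\mathbb R^2$ take

$$
v_0=(1,0),\qquad v_1=v_2=\tfrac14(1,\sqrt3),\qquad v_3=v_4=\tfrac14(1,-\sqrt3),\qquad v_j=0\ \ (j>4).
$$

Then $x_0=1$, and (2) and (Z) hold, but $Y_{12}=1/4$. ∎

### 3.3 Eliminating $x$

Let $h=\sum_p\lambda_pe_p$, where $\lambda_p\ge0$ and $\sum_p\lambda_p=1$. Burer's simplification [3] substitutes

$$
\Phi(Y)=\begin{pmatrix}h^TYh&(Yh)^T\\ Yh&Y\end{pmatrix}
$$

for $Z$. The simplified relaxation minimizes $F_0\bullet\Phi(Y)$ over

$$
\operatorname{Feas}'(\mathbb K^n,L_{\rm a},L_{\rm b})=\{Y\in\mathbb K^n: h^TYh=1,\ \Phi(Y)\in L_0\cap L_{\rm a}\cap L_{\rm b}\}.
$$

Part (i) below is the content of [8, Lemmas 2.1 and 3.3] for these relaxations. Part (ii) with $\lambda_p=1/m$ gives [8, Theorem 3.2]. That theorem is deduced there from a lemma of Povh and Rendl [11], which we replace by the variance identity.

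**Theorem 3.2.**

(i) *The map $\Phi$ is a bijection from $\operatorname{Feas}'(\mathbb K^n,L_{\rm a},L_{\rm b})$ onto $\operatorname{Feas}(\mathbb K^{1+n},L_{\rm a},L_{\rm b})$. In particular, Theorem 3.1 holds for the simplified relaxations.*

(ii) *Suppose that all $\lambda_p>0$ and $Y\in\mathbb S^n_+$. Then $\Phi(Y)$ satisfies* (E3) *if and only if $e_p^TYe_p=h^TYh$ for all $p$.*

*Proof.* If $Y$ has Gram vectors $v_1,\dots,v_n$, then $\Phi(Y)$ has Gram vectors $\bar s,v_1,\dots,v_n$, where

$$
\bar s=\sum_jh_jv_j=\sum_p\lambda_ps_p .
$$

(i) Since $\bar s$ is a nonnegative combination of the $v_j$, we have $\Phi(\mathbb K^n)\subset\mathbb K^{1+n}$. So the injective map $\Phi$ sends $\operatorname{Feas}'$ into $\operatorname{Feas}$. Conversely, if $Z\in\operatorname{Feas}$, then its principal submatrix $Y$ lies in $\mathbb K^n$. By (2), $v_0=\bar s$, so $Z=\Phi(Y)$.

(ii) The stated equalities are the second half of (E3) for $\Phi(Y)$. They say that $\|s_p\|=\|\bar s\|$ for all $p$, and then

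$$
\sum_p\lambda_p\|s_p-\bar s\|^2=\sum_p\lambda_p\|s_p\|^2-\|\bar s\|^2=0 .
$$

Thus $\Phi(Y)$ satisfies (2), and hence all of (E3). ∎

## 4 Nondegeneracy of the simplified relaxation

Theorems 5.1, 5.2 and 5.4 of [8] also have a short common proof. As in [8], put

$$
L=\Phi(\mathbb S^n)\cap L_0\cap L_{\rm a}\cap L_{\rm b},\qquad \bar L=\{Z\in L:x_0=0\},
$$

and define $H_0$ by $H_0\bullet Z=x_0$. For a point $U$ of a closed convex cone $\mathbb J$, let $\mathcal T_U(\mathbb J)$ be the span of the smallest face of $\mathbb J$ containing $U$. An asterisk denotes the dual cone.

A feasible $Z$ is *nondegenerate* if $\bar L+\mathcal T_Z(\mathbb K^{1+n})=\mathbb S^{1+n}$. A pair $(y_0,S)$ is *dual feasible* if $S\in(\mathbb K^{1+n})^*$ and $F_0-y_0H_0-S\in L^\perp$. Such a pair is *interior* if $S$ is an interior point of $(\mathbb K^{1+n})^*$, and *nondegenerate* if $\bar L^\perp+\mathcal T_S((\mathbb K^{1+n})^*)=\mathbb S^{1+n}$.

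Let $\Psi$ be the adjoint of $\Phi$, and let $\Pi(Z)=Y$. For the simplified relaxation the same definitions are used in $\mathbb S^n$, with the data $\mathbb K^n$, $\Psi(F_0)$, $\Psi(H_0)=hh^T$, $L'=\Phi^{-1}(L)$ and $\bar L'=\Phi^{-1}(\bar L)$.

**Theorem 4.1.**

(i) *If a feasible $Z$ is nondegenerate, then $\Pi(Z)$ is nondegenerate for the simplified relaxation.*

(ii) *If $(y_0,S)$ is dual feasible, then $(y_0,\Psi(S))$ is dual feasible for the simplified relaxation. If the former is interior, or nondegenerate, then so is the latter.*

*Proof.* Every point of a convex set lies in the relative interior of the smallest face containing it [12, Theorems 18.1 and 18.2]. That face also contains every segment of the set having the point as its midpoint. Hence

$$
\mathcal T_U(\mathbb J)=\{D: U\pm\varepsilon D\in\mathbb J\ \text{for some }\varepsilon>0\}, \tag{3}
$$

and this is the whole space exactly when $U$ is interior to $\mathbb J$. Let $\Theta:\mathbb S^{1+n}\to\mathbb S^n$ be a linear surjection that maps $\mathbb J$ into a closed convex cone $\mathbb J'$ and a subspace $M$ into a subspace $M'$. By (3), it maps $\mathcal T_U(\mathbb J)$ into $\mathcal T_{\Theta(U)}(\mathbb J')$, so

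$$
M+\mathcal T_U(\mathbb J)=\mathbb S^{1+n}\quad\Longrightarrow\quad M'+\mathcal T_{\Theta(U)}(\mathbb J')=\mathbb S^n. \tag{4}
$$

(i) The surjection $\Pi$ maps $\mathbb K^{1+n}$ into $\mathbb K^n$. It maps $\bar L$ into $\bar L'$ because $\bar L\subset\Phi(\mathbb S^n)$ and $\Pi(\Phi(Y))=Y$. Apply (4).

(ii) The injection $\Phi$ maps $\mathbb K^n,L',\bar L'$ into $\mathbb K^{1+n},L,\bar L$, respectively. So $\Psi$ is surjective and maps $(\mathbb K^{1+n})^*,L^\perp,\bar L^\perp$ into $(\mathbb K^n)^*,(L')^\perp,(\bar L')^\perp$. This gives dual feasibility. Now apply (4) with $M$ and $M'$ zero for interior points, and with $M=\bar L^\perp$, $M'=(\bar L')^\perp$ for nondegeneracy. ∎

**Remark 4.1.** With these definitions, the hypothesis of (i) is never satisfied. Let $u=(1,-h^T)^T$. The nonzero functional $D\mapsto u^TDu$ vanishes on $\Phi(\mathbb S^n)$, which contains $\bar L$ and every feasible $Z$. It is nonnegative on $\mathbb K^{1+n}$, so by (3) it also vanishes on $\mathcal T_Z(\mathbb K^{1+n})$. Thus every feasible solution of the unsimplified relaxation is degenerate.

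## 5 Concluding remarks

Every relaxation considered here asks for vectors $v_1,\dots,v_n$ whose sums over the sets $J_p$ equal a common unit vector. Complementarity makes each vector orthogonal to each other vector of its group, while the 0-1 condition only makes it orthogonal to their sum. Theorem 3.1 is read off from this description.

The proof of that theorem uses no property of the DNN and CPP cones beyond semidefiniteness and entrywise nonnegativity. The six representations of (G) therefore give the same feasible region over any subset of $\mathbb D^{1+n}_{\rm NN}$. They can still behave differently in computation, as the experiments in [8] show.

## References

[1] P. K. Aurora and S. K. Mehta. New facets of the QAP-polytope. arXiv:1409.0667, 2014.

[2] I. M. Bomze, J. Cheng, P. J. C. Dickinson, and A. Lisser. A fresh CP look at mixed-binary QPs: new formulations and relaxations. *Math. Program.*, 166:159–184, 2017.

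[3] S. Burer. On the copositive representation of binary and continuous nonconvex quadratic programs. *Math. Program.*, 120:479–495, 2009.

[4] S. Burer. Optimizing a polyhedral-semidefinite relaxation of completely positive programs. *Math. Program. Comput.*, 2:1–19, 2010.

[5] J. Chen and Y. S. Soh. Exactness conditions for semidefinite relaxations of the quadratic assignment problem. arXiv:2409.08802, 2024.

[6] U. Feige and L. Lovász. Two-prover one-round proof systems: their power and their problems. In *Proc. 24th ACM Symposium on Theory of Computing*, pages 733–744, 1992.

[7] N. Graham, H. Hu, H. Im, X. Li, and H. Wolkowicz. A restricted dual Peaceman-Rachford splitting method for QAP. arXiv:2006.01529, 2020.

[8] N. Ito, S. Kim, M. Kojima, A. Takeda, and K.-C. Toh. Equivalences and differences in conic relaxations of combinatorial quadratic optimization problems. Research Report B-486, Tokyo Institute of Technology, July 2017. Journal version in *J. Global Optim.*, 2018. Definitions and statement numbers are cited from the report.

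[9] F. Lieder. Simplified semidefinite and completely positive relaxations. *Oper. Res. Lett.*, 43(6):579–580, 2015.

[10] L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory*, 25:1–7, 1979.

[11] J. Povh and F. Rendl. Copositive and semidefinite relaxations of the quadratic assignment problem. *Discrete Optim.*, 6:231–241, 2009.

[12] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[13] J. Sikora and A. Varvitsiotis. Linear conic formulations for two-party correlations and values of nonlocal games. *Math. Program.*, 162:431–463, 2017.

[14] Q. Zhao, S. E. Karisch, F. Rendl, and H. Wolkowicz. Semidefinite programming relaxations for the quadratic assignment problem. *J. Comb. Optim.*, 2:71–109, 1998.
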